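\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}^d}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Implicit regularization meets super-resolution --\\
Two critical depths for wide diagonal linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

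\begin{document}
\maketitle

\begin{abstract}
Wind, Antun and Hansen proved that a diagonal linear network of depth $p>2$, trained by gradient flow from an initialization of size $\alpha$, ends within $O(\alpha^p)$ of one particular minimizer of basis pursuit. We determine how far this rate and this choice of minimizer can be made uniform in the width $N$, when the columns of the data matrix sample a smooth $d$-dimensional family of features. We prove matching upper and lower bounds in $N$ and $\alpha$ jointly. The error is linear in the total initial weight $N\alpha^p$, uniformly in $N$, exactly when $p>2+4/d$. The lower bounds hold for every smooth family of features. We then locate the scale of initialization at which the known selection rule breaks down, and find the rules that replace it. Below the depth $2+4/(d-1)$, a wide network maximizes a power mean with a shifted exponent and with weights given by curvature. Above it, the network solves a problem of optimal experimental design. It can then select a vertex of the solution set, which never happens at fixed width, and the choice can be dictated by features that no minimizer uses.
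\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

An over-parameterized network can fit its training data in many ways, and the theory of implicit regularization asks which fit is produced by training. The answer is known in most detail for diagonal linear networks (DLNs), which approximately minimize the $\ell^1$-norm when the initialization is small \cite{woodworth,chou,WAH,matt}. The sharpest of these results fix the data matrix and let the initialization tend to zero. They leave open what happens when the over-parameterization increases, that is, when more features are added for the same samples.

We study this question for the standard way of adding features in super-resolution: a continuous family of features is sampled on finer and finer grids. In our setting the set of $\ell^1$-minimizers is the same for every grid. Nevertheless, both the rate of convergence and the limit of the network change with the width, and each has a phase transition in the depth.

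\subsection{Implicit regularization at a fixed width}

Let $A\in\R^{m\times N}$ have rank $m$ and let $y\in\R^m\setminus\{0\}$. A DLN of depth $p\in[2,\infty)$ is the parametrization $\psi=\theta_+^p-\theta_-^p$, with componentwise powers. The weights follow the gradient flow of $\frac12\|A\psi-y\|_2^2$ from $\theta_\pm(0)=\alpha\mathbf 1$, and $\psi_\alpha(\infty)$ is the limit of $\psi$ as time tends to infinity. Write $R$ for the value and $\U$ for the set of minimizers of the basis pursuit problem
\begin{equation}\label{eq:BP}
\min_{z\in\R^N}\|z\|_1\quad\text{subject to}\quad Az=y .
\end{equation}
Let $\W_p$ be the element of $\U$ that maximizes $-\sum_i|z_i|\log|z_i|$ if $p=2$, and $\sum_i|z_i|^{2/p}$ if $p>2$.

\begin{theorem}[{Wind, Antun \& Hansen \cite[Thm.~2.1]{WAH}}]\label{thm:WAH}
There are $C_1,C_2>0$, depending on $A$ and $p$, with $C_2=1$ if $p>2$, such that
\[
\|\psi_\alpha(\infty)-\W_p\|_2\le C_1\|y\|_2\big(\alpha^p/\|y\|_2\big)^{C_2}\qquad\text{for all }\alpha>0 .
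\]
The constants cannot be chosen independently of $A$.
\end{theorem}

The same paper shows that the support of $\W_p$ contains the support of every element of $\U$. The last assertion of Theorem~\ref{thm:WAH} is derived from a non-computability result. It does not say how large the constants are for a given family of matrices, or what the network does before $\alpha$ is small enough for the bound to be informative.

\subsection{Continuous dictionaries -- Phase transitions in the depth}

Let $\TT=\R^d/\Z^d$ and let $a\in C^3(\TT;\R^m)$ have linearly independent components. We call $a$ a \emph{dictionary}. The vector $a(x)$ lists the values on the $m$ samples of the feature with parameter $x$. Put
\[
X_n=(n^{-1}\Z/\Z)^d,\qquad N=n^d,\qquad A_n=\big[a(x)\big]_{x\in X_n}\in\R^{m\times N}.
\]
We train the DLN on $(A_n,y)$, and describe the initialization and the result by
\[
\tau=N\alpha^p,\qquad \mu_{n,\tau}=\sum_{x\in X_n}[\psi_\alpha(\infty)]_x\,\delta_x .
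\]
Thus $\tau=\sum_i\theta_{\pm,i}(0)^p$ is the total initial weight. If the features take the values $\varphi(x)$ on a new input, the network predicts $\int\varphi\,d\mu_{n,\tau}$. We therefore compare networks of all widths in the \emph{prediction norm}
\[
\|\mu\|_*=\sup\Big\{\int\varphi\,d\mu:\ \|\varphi\|_{C^2}\le1\Big\}.
\]
Lower bounds in this norm are also lower bounds for the $\ell^1$-norm of the coefficients. The two critical depths are
\[
p_1=2+\frac4d\qquad\text{and}\qquad p_2=2+\frac4{d-1}\quad(p_2=\infty\text{ if }d=1).
\]
For wide networks, our results give the following picture.
\begin{center}
\begin{tabular}{l|ccc}
 & $2\le p<p_1$ & $p_1<p<p_2$ & $p>p_2$\\ \hline
error & much larger than $\tau$ & of order $\tau$ & of order $\tau$\\
ties are broken by & curvature at the atoms & curvature at the atoms & the whole dictionary\\
selected minimizer & has maximal support & has maximal support & can be a vertex of $\U$
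\end{tabular}
\end{center}

\section{Main results}

For $p>2$ we use the exponents
\[
s=\frac p{p-2},\qquad \beta=s-\frac d2 .
\]
Note that $\beta$ decreases with $p$, and equals $1$ at $p_1$ and $1/2$ at $p_2$. For the upper bounds we need the usual hypothesis of super-resolution, a non-degenerate dual certificate \cite{CFG,DP}.

\begin{assumption}\label{as}
We have $y=\int a\,d\mu^\circ$ for a measure $\mu^\circ=\sum_{j=1}^k\sigma_jz_j^\circ\delta_{x_j}$, where $k\ge1$, $\sigma_j=\pm1$, $z_j^\circ>0$, and $S=\{x_1,\dots,x_k\}$ consists of distinct rational points. For some $\lambda_*\in\R^m$, the function $u_*=\ip{a(\cdot)}{\lambda_*}$ satisfies
\[
u_*(x_j)=\sigma_j,\qquad |u_*|<1\text{ outside }S,\qquad H_j:=-\sigma_j\nabla^2u_*(x_j)\text{ is positive definite}.
\]
Under this assumption we only consider those $n$ for which $S\subset X_n$.
\end{assumption}

Let $B\in\R^{m\times k}$ have columns $b_j=\sigma_ja(x_j)$. A measure $\mu$ with $\int a\,d\mu=y$ has total variation at least $\int u_*\,d\mu=\sum_jz_j^\circ$, with equality exactly when $\mu=\sum_j\sigma_jz_j\delta_{x_j}$ for some $z\ge0$. Identifying this measure with $z$, we get
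\[
R=\sum_jz_j^\circ,\qquad \U=\{z\in[0,\infty)^k:Bz=y\}.
\]
In particular $R$, $\U$ and $\W_p$ do not depend on $n$.

\subsection{The first critical depth -- Sharp rates at every width}

For $\kappa>0$, which plays a role only when $p=2$, define
\[
\Delta_\kappa(n,\tau)=
\begin{cases}
\tau^{\kappa/n^2}/\log(1/\tau)&\text{if }p=2,\\
\min\{\tau n^{2\beta-2},\ \tau^{1/\beta}\}&\text{if }2<p<p_1,\\
\tau\log\min\{n,1/\tau\}&\text{if }p=p_1,\\
\tau&\text{if }p>p_1 .
\end{cases}
\]

\begin{theorem}\label{thm:rate}
Fix $p\ge2$, a dictionary $a$, a vector $y\ne0$ and a non-empty finite set $S\subset\TT$. There are $c,C,n_0,\tau_0>0$ such that the following hold for all $n\ge n_0$ and $0<\tau\le\tau_0$.
\begin{enumerate}[label=(\roman*)]
\item If $y$ and $S$ are as in Assumption~\ref{as}, then
\[
\|\psi_\alpha(\infty)\|_1-R\le C\Delta_c(n,\tau).
\]
If moreover the $k(d+1)$ vectors $a(x_j)$, $\partial_ia(x_j)$ are linearly independent, then $\U=\{\mu^\circ\}$ and
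\[
\|\mu_{n,\tau}-\mu^\circ\|_*\le C\Delta_c(n,\tau).
\]
\item With no further assumption, every measure $\mu'$ supported on $S$ satisfies
\[
\|\mu_{n,\tau}-\mu'\|_*\ge c\Delta_C(n,\tau).
\]
Under Assumption~\ref{as} we also have $\|\psi_\alpha(\infty)\|_1-R\ge c\Delta_C(n,\tau)$.
\end{enumerate}
\end{theorem}

Under the hypotheses of (i), the theorem has the following consequences.

\begin{enumerate}[label=(\Roman*),leftmargin=2.5em]
\item \emph{The linear rate of Theorem~\ref{thm:WAH} can be made uniform in the width if and only if $p>2+4/d$.}

The supremum of the error over all widths has the exact order
\[
\frac1{\log(1/\tau)}\ \ (p=2),\qquad \tau^{\frac{2(p-2)}{2p-d(p-2)}}\ \ (2<p<p_1),\qquad \tau\log\frac1\tau\ \ (p=p_1),\qquad \tau\ \ (p>p_1).
\]
By (ii), no smooth dictionary approaches a finitely supported measure faster. At fixed width, all depths $p>2$ have the same rate in $\alpha^p$.

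\item \emph{We find the exact dependence of the constants on the width.}

The best constant in front of $\alpha^p$, for the prediction norm and $\tau\le\tau_0$, has order $N^{4/(d(p-2))}$ for $2<p<p_1$, order $N\log N$ for $p=p_1$, and order $N$ for $p>p_1$. For $p=2$, the best exponent $C_2$ for the data $(A_n,y)$ has order $N^{-2/d}$, in any norm.
\end{enumerate}

\subsection{The second critical depth -- Which minimizer a wide network selects}

We now allow $\U$ to contain more than one point. The outcome is decided by comparing the mesh $1/n$ with the length
\[
\ell=\ell(\tau)=
\begin{cases}
(\log(1/\tau))^{-1/2}&\text{if }p=2,\\
\tau^{1/(2\beta)}&\text{if }2<p\le p_2,\\
\tau&\text{if }p\ge p_2 .
\end{cases}
\]
The new selection rules use two convex functions on $\U$, which may take the value $+\infty$ where some $z_j$ vanishes.

The first is defined for $p\le p_2$. Let $c_j=\int_{\R^d}e^{-\zeta\T H_j\zeta/2}d\zeta$ if $p=2$, and $c_j=\int_{\R^d}(1+\frac12\zeta\T H_j\zeta)^{-s}d\zeta$ if $p>2$. In both cases $c_j$ is proportional to $(\det H_j)^{-1/2}$. With $\gamma=1-1/\beta$ for $p>2$, put
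\[
\Phi(z)=
\begin{cases}
\sum_jz_j\log(z_j/c_j)&\text{if }p=2,\\
-\gamma^{-1}\sum_jc_j(z_j/c_j)^\gamma&\text{if }2<p\le p_2,\ p\ne p_1,\\
-\sum_jc_j\log z_j&\text{if }p=p_1 .
\end{cases}
\]

The second is defined for $p\ge p_2$. For $w\in\R^m$ write $\varphi_w=\ip{a(\cdot)}{w}$. Define $J_j\in\R^{d\times m}$ by $J_jw=\sigma_j\nabla\varphi_w(x_j)$, and let
\[
M_j=J_j\T H_j^{-1}J_j,\qquad \LL=\{w\in\R^m:B\T w=0\},\qquad h_p(t)=(1-t)^{-s}-(1+t)^{-s}.
\]
(These objects are also used when $p<p_2$.) For $w\in\LL$ and $z\in\U$, put
\begin{equation}\label{eq:Psi}
\Xi(w)=\lim_{r\to0}\int_{\mathrm{dist}(x,S)>r}\varphi_w(x)\,h_p(u_*(x))\,dx,\qquad
\Psi(z)=\sup_{w\in\LL}\Big\{\Xi(w)-\frac12\sum_jz_j\,w\T M_jw\Big\}.
\end{equation}
The limit exists. Indeed, $\varphi_w(x_j)=0$, so the values of the integrand at $x_j\pm\xi$ add up to $O(|\xi|^{2-2s})$, which is integrable because $\beta<1$.

\begin{theorem}\label{thm:sel}
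Let $p\ge2$. Suppose that Assumption~\ref{as} holds and that the vectors $a(x_j)$, $\partial_ia(x_j)$ span $\R^m$. Let $n\to\infty$ and $\tau\to0$ along a sequence, and take limits of measures in $\|\cdot\|_*$.
\begin{enumerate}[label=(\roman*)]
\item If $n\ell\to0$, then $\mu_{n,\tau}\to\W_p$.
\item Suppose that $n\ell\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $p<p_2$, then $\mu_{n,\tau}$ converges to the unique minimizer of $\Phi$ on $\U$.
\item If $p=p_2$, then $\mu_{n,\tau}$ converges to the unique minimizer of $\Phi+\Psi$ on $\U$.
\item If $p>p_2$, then the distance from $\mu_{n,\tau}$ to the set of minimizers of $\Psi$ on $\U$ tends to zero.
\end{enumerate}
\end{enumerate}
\end{theorem}

Under Assumption~\ref{as}, the spanning condition is equivalent to uniqueness of $\lambda_*$. We draw three conclusions.

\begin{enumerate}[label=(\Roman*),leftmargin=2.5em]
\setcounter{enumi}{2}
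\item \emph{We locate the threshold at which the rule $\W_p$ stops being valid.}

The condition $n\ell\to0$ reads
\[
\frac{N^{2/d}}{\log(1/\alpha)}\to0\ \ (p=2),\qquad \alpha^{p-2}N^{2/d}\to0\ \ (2<p\le p_2),\qquad \alpha^pN^{1+1/d}\to0\ \ (p\ge p_2).
\]
For every $d$ and $p$, Example~\ref{ex:curv} or Example~\ref{ex:design} gives data for which the limit differs from $\W_p$ whenever $n\ell\to\infty$. In particular, the limits of large width and small initialization do not commute.

\item \emph{Below $p_2$, a wide network behaves like a deeper narrow one.}

The exponent $2/p$ in the definition of $\W_p$ is replaced by the smaller exponent $\gamma$. For instance, if $d=1$ and the $c_j$ are equal, wide networks of depths $4$ and $5$ select $\W_6$ and $\W_{14}$. For $p_1<p<p_2$ the exponent $\gamma$ is negative, which corresponds to no depth at fixed width.

\item \emph{Above $p_2$, the rule is non-local and can select a sparse minimizer.}

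Minimizing $\Psi$ is a problem of $c$-optimal experimental design \cite{elfving}, with design weights $z\in\U$ and information matrices $M_j$ restricted to $\LL$. Through $\Xi$ it depends on every feature in the dictionary. When $d\ge6$, this is the rule for every depth $p\ge3$.
\end{enumerate}

\begin{remark}[Where do the critical depths come from?]
The following heuristic is not used in the proofs. The network leaves a diffuse background of density about $\tau h_p(u_*)$. For $\beta>0$ it also spreads each atom over a length $\tau^{1/(2\beta)}$. These two effects change smooth predictions by $\tau$ and $\tau^{1/\beta}$, which explains $p_1$. To fit the data in the presence of the background, the atoms must move by about $\tau$, at a cost of order $\tau^2$ that depends on their masses. Comparing $\tau^2$ with $\tau^{1/\beta}$ explains $p_2$.
\end{remark}

\begin{remark}[What is not covered?]
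Theorem~\ref{thm:sel} does not treat non-unique certificates or the borderline case in which $n\ell$ has a finite positive limit. If $p>p_2$ and $\Psi$ has several minimizers, it does not decide between them.
\end{remark}

\subsection{Examples}

The computations for these examples are in Appendix~\ref{app}. We write $x=(x^1,\dots,x^d)$.

\begin{example}[Super-resolution]\label{ex:SR}
Let the components of $a$ be a basis of the real trigonometric polynomials of degree at most $k$ in each variable. Every positive measure $\mu^\circ$ on $k$ rational points satisfies all hypotheses of Theorem~\ref{thm:rate}(i). For $d=1$, the worst error over all widths has the following order.
\[
\begin{array}{c|cccccc}
p&2&3&4&5&6&\ge7\\\hline
\text{error}&1/\log(1/\tau)&\tau^{2/5}&\tau^{2/3}&\tau^{6/7}&\tau\log(1/\tau)&\tau
\end{array}
\]
\end{example}

In the next two examples $x_1=0$, $x_2=(\frac12,0,\dots,0)$, and $\U=\{z\in[0,1]^2:z_1+z_2=1\}$. Hence $\W_p=(\frac12,\frac12)$ at every depth and every width. For $|\vartheta|<1$ let
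\[
u_\vartheta(x)=1-\frac1{d+2}\Big[(1+\vartheta\cos2\pi x^1)\sin^2(2\pi x^1)+\sum_{i=2}^d\sin^2(\pi x^i)\Big].
\]

\begin{example}[Curvature breaks the tie]\label{ex:curv}
Let $m=1$, $a=u_\vartheta$ and $y=1$. If $p\le p_2$ and $n\ell\to\infty$, the limit satisfies $z_1/z_2=\sqrt{(1-\vartheta)/(1+\vartheta)}$. Every point of the relative interior of $\U$ arises in this way.
\end{example}

\begin{example}[Unused features break the tie]\label{ex:design}
Let $d\ge2$, let $g(v)=\sin2\pi v+\frac12\sin4\pi v$, and let $\chi\ge0$ be a smooth function, not identically zero, that vanishes at $x_1$ and $x_2$. For $t_1,t_2\ge0$ with $t_1+t_2=1$, take
\[
a(x)=\big(u_0(x),\ g(x^1)+t_1\chi(x),\ g(x^1-\tfrac12)+t_2\chi(x)\big),\qquad y=(1,0,0).
\]
If $n\ell\to\infty$, then
\[
\mu_{n,\tau}\to\tfrac12\delta_{x_1}+\tfrac12\delta_{x_2}\quad\text{for }p<p_2,\qquad\qquad
\mu_{n,\tau}\to t_1\delta_{x_1}+t_2\delta_{x_2}\quad\text{for }p>p_2 .
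\]
So the limit can jump at the depth $p_2$ to any prescribed point of $\U$, including either vertex. The function $\chi$ may be arbitrarily small and supported far from $S$. It then affects only columns whose total trained weight tends to zero.
\end{example}

\subsection{Related works}

\begin{itemize}[leftmargin=10pt]
\item[] \textbf{\emph{Diagonal linear networks:}}
The variational description of $\psi_\alpha(\infty)$ is due to Woodworth et al.\ \cite{woodworth}, and Chou, Maly \& Rauhut \cite{chou} bounded its excess $\ell^1$-norm. The closest successor of Theorem~\ref{thm:WAH} that we know of is by Matt \& St\"oger \cite{matt}. For fixed data with a unique minimizer they show that the exact orders are $\alpha^p$ for $p\ge3$ and $\alpha^{2(1-\varrho)}$ for $p=2$, where $\varrho$ is a null space constant, and they extend their analysis to non-unique minimizers. For $p\ge3$ their estimates require $\alpha$ to be below a threshold that depends on the matrix, and the leading constants in their upper and lower bounds differ by at least the number of inactive columns. Theorem~\ref{thm:rate} is sharp in $N$ and $\alpha$ together. Wide DLNs with independent random features and proportionally many samples, a different regime, are studied in \cite{NI}.

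\item[] \textbf{\emph{Optimization over measures:}}
Chizat \cite{chizat} obtained tight rates, in the number of iterations, for the objective value of Bregman gradient methods on measures, with entropic and power potentials. His work already shows that the cost of smoothing an atom produces exponents that depend on $d$. We consider instead the end point of training, the potentials of deep networks, and the choice among minimizers.

\item[] \textbf{\emph{Super-resolution:}}
Non-degenerate certificates, and the way they control second moments around the atoms, come from Cand\`es \& Fernandez-Granda \cite{CFG} and Duval \& Peyr\'e \cite{DP}. The independence hypothesis in Theorem~\ref{thm:rate}(i) appears in \cite{DP}, and the Lasso on fine grids is analyzed in \cite{DPthin}. Product certificates for positive measures, as in Example~\ref{ex:SR}, are standard \cite{dCG}.

\item[] \textbf{\emph{Entropy methods:}}
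The weights $(\det H_j)^{-1/2}$ are familiar from Laplace's method, and the case $m=1$, $p=2$ of Theorem~\ref{thm:sel}(ii) is essentially Hwang's theorem \cite{hwang}. It is also known that entropy problems under moment constraints can have solutions with singular parts; see Borwein \& Lewis \cite{BL}. We are not aware of earlier versions of the shifted exponent $\gamma$ or of the transition to the rule $\Psi$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:rate} part (i)}

\subsection{Preliminaries}

\subsubsection{Notation}

Constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $a,y,S,p$ and the objects in Assumption~\ref{as}, but not on $n$ or $\tau$. We always take $n$ large and $\tau$ small. We write $\mu=\mu_{n,\tau}$ and $\|\mu\|=|\mu|(\TT)=\|\psi_\alpha(\infty)\|_1$. Let $\omega_n$ be the uniform probability measure on $X_n$, let $\BB(x,r)$ be a closed ball, and put
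\[
D(x)=\mathrm{dist}(x,S),\qquad m_2=\int D^2\,d|\mu| .
\]
Counting lattice points gives, for $0<r\le1$,
\begin{equation}\label{eq:count}
\omega_n(\BB(x,r))\lesssim\max\{r,1/n\}^d,\quad\text{with $\asymp$ in place of $\lesssim$ if }x\in X_n .
\end{equation}
Summing over dyadic shells gives, for each fixed $q>0$,
\begin{equation}\label{eq:shell}
\int_{D\ge r}D^{-q}\,d\omega_n\lesssim\int_r^1t^{d-1-q}\,dt\qquad(1/n\le r\le1/2).
\end{equation}

\subsubsection{Setup}

The matrices $\int aa\T d\omega_n$ converge to a positive definite matrix, so $A_n$ has rank $m$ for large $n$. Put $h_2(t)=2\sinh t$. We need one fact about the gradient flow \cite[Sec.~3]{WAH} (see also \cite{woodworth}). If $A$ has rank $m$, then $\psi_\alpha(\infty)$ exists and minimizes $\sum_iq_p(z_i/\alpha^p)$ subject to $Az=y$, where $q_p'=h_p^{-1}$. For $p>2$ this is the inverse of $h_p\colon(-1,1)\to\R$. By the Lagrange condition, there is $\Lambda\in\R^m$ such that
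\begin{equation}\label{eq:KKT}
d\mu=\tau\,h_p(\ip{a}{\Lambda})\,d\omega_n,\qquad\int a\,d\mu=y .
\end{equation}
For $p>2$ let $\lambda=\Lambda$. For $p=2$ let
\[
T=\max_{X_n}|\ip a\Lambda|>0,\qquad \lambda=\Lambda/T,\qquad F=\tau e^T .
\]
In both cases put
\[
u=\ip a\lambda,\qquad V=1-|u|,\qquad f=d|\mu|/d\omega_n .
\]
On $X_n$ we have $V\ge0$, and $\mu$ has the sign of $u$. The formulas for $h_p$ give
\begin{equation}\label{eq:dens}
f=\tau V^{-s}\Big[1-\Big(\frac V{2-V}\Big)^s\Big]\quad(p>2),\qquad\quad
f=Fe^{-TV}\big[1-e^{-2T(1-V)}\big]\quad(p=2).
\end{equation}
Both square brackets are at most $1$. They are at least $1/2$ where $V\le1/2$, provided that $T\ge1$ when $p=2$.

\subsubsection{Estimates that hold for all data}

\begin{lemma}\label{lem:basic}
For every dictionary and every $y\neq0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\|u\|_{C^3}\lesssim1$, and $V(x+\xi)\le2V(x)+C|\xi|^2$ whenever $x$ and $x+\xi$ lie in $X_n$.
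\item $|\mu|(\{V\le1/2\})\asymp1$, and $|\mu|(\{V>1/2\})\to0$ as $\tau\to0$, uniformly in $n$. Thus $\|\mu\|\asymp1$.
\item If $p=2$, then $F\max\{T^{-1/2},1/n\}^d\lesssim1$, and $T/\log(1/\tau)\to1$ as $\tau\to0$, uniformly in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|\lambda|^2\lesssim\int u^2d\omega_n\le1$, we have $\|u\|_{C^3}\lesssim1$. Given $x\in X_n$, choose $\sigma=\pm1$ with $\sigma u(x)=|u(x)|$, and let $W=1-\sigma u$. Then $W\ge V\ge0$ on $X_n$. As $x-\xi\in X_n$,
\[
V(x+\xi)\le W(x+\xi)+W(x-\xi)\le2W(x)+C|\xi|^2 .
\]
This proves (i). By \eqref{eq:KKT}, $\|\mu\|\ge|y|/\max|a|$ and $\int|u|\,d|\mu|=\ip y\lambda\lesssim1$. In particular $|\mu|(\{V\le1/2\})\lesssim1$. For $p>2$, \eqref{eq:dens} gives $|\mu|(\{V>1/2\})\lesssim\tau$, and (ii) follows.

Let $p=2$. From $F\ge\|\mu\|\gtrsim1$ we get $T\ge\log(1/\tau)-C$. Some $x_0\in X_n$ has $V(x_0)=0$. By (i), the grid points of $\BB(x_0,T^{-1/2})$ satisfy $V\le C/T\le1/2$, and hence $f\gtrsim F$. Now \eqref{eq:count} gives the first claim of (iii). Consequently $\tau e^T\lesssim T^{d/2}$, which gives the second. Finally $|\mu|(\{V>1/2\})\le Fe^{-T/2}\lesssim T^{d/2}e^{-T/2}\to0$, so (ii) holds.
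\end{proof}

\subsection{Comparing the network with the certificate}

From here to the end of Section~\ref{sec:sel}, Assumption~\ref{as} is in force. With the convention $\sign0=1$, put
\[
\nu=\lambda-\lambda_*,\qquad V_j=1-\sigma_ju(x_j),\qquad V_*=1-u_*\sign u,\qquad G=\|\mu\|-R,\qquad Y=\int V\,d|\mu| .
\]
We have $V_j\ge0$, because $x_j\in X_n$. We also have
\begin{equation}\label{eq:range}
(V_j)_{j=1}^k=-B\T\nu,\qquad \mathbf 1=B\T\lambda_* .
\end{equation}
By Assumption~\ref{as} we can fix $\theta>0$ with $1-|u_*|\ge2\theta D^2$ on $\TT$. Let $\Omega=\{x\in X_n:V>\theta D^2\}$.

\begin{lemma}\label{lem:id}
We have
\begin{equation}\label{eq:id}
G=\int V_*\,d|\mu|\ge2\theta m_2,\qquad G+\sum_jz_j^\circ V_j=Y\le2\int_\Omega V\,d|\mu| .
\end{equation}
Moreover, there is $c_0>0$ such that
\begin{equation}\label{eq:refined}
n^2Y\le c_0\quad\Longrightarrow\quad G\le4\int_{\Omega\setminus S}V\,d|\mu| .
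\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\int u_*\,d\mu=R$ and $V_*\ge1-|u_*|$. The equality for $Y$ follows from $\int|u|\,d|\mu|=\ip y\lambda=R-\sum_jz_j^\circ V_j$. Since
\begin{equation}\label{eq:half}
\int_{X_n\setminus\Omega}V\,d|\mu|\le\theta m_2\le G/2\le Y/2,
\end{equation}
we obtain \eqref{eq:id}. In particular $\max_jV_j\lesssim Y$.

Suppose that $n^2Y\le c_0$, with $c_0$ small. Then $V_j<1$, so $u(x_j)$ has sign $\sigma_j$ and $V(x_j)=V_j$. Let $z^S_j=|\mu|(\{x_j\})$. As $D\ge1/n$ on $X_n\setminus S$,
\[
|B(z^S-z^\circ)|=\Big|\int_{X_n\setminus S}a\,d\mu\Big|\lesssim n^2m_2\lesssim n^2G .
\]
By \eqref{eq:range}, the vector $(V_j)$ is orthogonal to the null space of $B$. Hence $|\sum_j(z_j^S-z_j^\circ)V_j|\lesssim n^2GY$. By \eqref{eq:id} and \eqref{eq:half},
\[
G=\int_{X_n\setminus S}V\,d|\mu|+\sum_j(z_j^S-z_j^\circ)V_j\le\int_{\Omega\setminus S}V\,d|\mu|+\frac G2+Cc_0G .
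\]
This gives \eqref{eq:refined} when $Cc_0\le1/4$.
\end{proof}

\subsection{Bounding the excess norm and the prediction error}

\begin{proposition}\label{prop:up}
We have $m_2\lesssim G\lesssim\Delta_c(n,\tau)$. Furthermore, $\max_jV_j\lesssim\tau^{1/s}$ if $p>2$, and $\max_jV_j\lesssim1/T$ if $p=2$.
\end{proposition}

\begin{proof}[Proof when $p>2$]
Let $\eta>0$. On $\Omega\cap\{V>\eta\}$ we have $Vf\le\tau V^{1-s}\lesssim\tau(\eta+D^2)^{1-s}$. So \eqref{eq:id} and $\|\mu\|\lesssim1$ give
\begin{equation}\label{eq:Y}
G\le Y\lesssim\eta+\tau\int(\eta+D^2)^{1-s}\,d\omega_n .
\end{equation}
The choice $\eta=\tau^{1/s}$ yields $\max_jV_j\lesssim Y\lesssim\tau^{1/s}$.

Next we show that
\begin{equation}\label{eq:Sigma}
G\lesssim\Sigma:=\tau\int_{1/n}^1t^{1-2\beta}\,dt .
\end{equation}
Take $\eta=(\tau/N)^{1/s}$. Each point of $S$ contributes $\eta$ to the last term of \eqref{eq:Y}. By \eqref{eq:shell}, the other points contribute $O(\Sigma)$ in total. Hence $Y\lesssim\eta+\Sigma$, and in the same way $\int_{\Omega\setminus S}V\,d|\mu|\lesssim\Sigma$. This proves \eqref{eq:Sigma} if $\eta\le\Sigma$, and also, by \eqref{eq:refined}, if $n^2Y\le c_0$. In the remaining case $c_0<n^2Y\lesssim n^2\eta$, and therefore
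\[
\Sigma\gtrsim\tau n^{2\beta-2}=\eta\,(n^2\eta)^{s-1}\gtrsim\eta\gtrsim G .
\]
So \eqref{eq:Sigma} holds in all cases.

The quantity $\Sigma$ has order $\tau n^{2\beta-2}$, $\tau\log n$ or $\tau$, according as $\beta>1$, $\beta=1$ or $\beta<1$. This proves the proposition unless $\beta\ge1$ and $\ell=\tau^{1/(2\beta)}\ge1/n$. In that case take $\eta=\ell^2$ in \eqref{eq:Y}. By \eqref{eq:count} and \eqref{eq:shell},
\[
G\lesssim\ell^2+\tau\ell^{d+2-2s}+\tau\int_\ell^1t^{1-2\beta}\,dt .
\]
This is $O(\tau^{1/\beta})$ if $\beta>1$ and $O(\tau\log(1/\tau))$ if $\beta=1$. Together with \eqref{eq:Sigma}, it gives the claim.
\end{proof}

\begin{proof}[Proof when $p=2$]
On $\Omega$ we have $Vf\le FVe^{-TV}\lesssim(F/T)e^{-\theta TD^2/2}$. Also
\[
\int e^{-\theta TD^2/2}\,d\omega_n\le\frac kN\sum_{i\in\Z^d}e^{-\theta T|i|^2/(2n^2)}\lesssim\max\{T^{-1/2},1/n\}^d .
\]
By \eqref{eq:id} and Lemma~\ref{lem:basic}(iii), $G+\max_jV_j\lesssim Y\lesssim1/T$. Fix a large constant $K$. If $T\ge Kn^2$, then $n^2Y\le c_0$ and $F\lesssim N$, so \eqref{eq:refined} gives
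\[
G\lesssim\frac1T\sum_{i\in\Z^d\setminus\{0\}}e^{-\theta T|i|^2/(2n^2)}\lesssim\frac1Te^{-cT/n^2}.
\]
If $T<Kn^2$, the last bound follows from $G\lesssim1/T$. It remains to use $T\asymp\log(1/\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
The first bound is Proposition~\ref{prop:up}. Under the independence hypothesis $B$ is injective, so $\U=\{\mu^\circ\}$. Fix small disjoint balls $\BB_j$ centred at the $x_j$, and put
\[
\eta_j=\mu(\BB_j)-\sigma_jz_j^\circ,\qquad \eta'_j=\int_{\BB_j}(x-x_j)\,d\mu .
\]
By Taylor's formula,
\[
\int\varphi\,d(\mu-\mu^\circ)=\sum_j\big(\varphi(x_j)\eta_j+\ip{\nabla\varphi(x_j)}{\eta'_j}\big)+O(\|\varphi\|_{C^2}\,m_2).
\]
The left side vanishes when $\varphi$ is a component of $a$. Independence therefore forces $|\eta_j|+|\eta_j'|\lesssim m_2$. The same formula now gives $\|\mu-\mu^\circ\|_*\lesssim m_2\lesssim\Delta_c(n,\tau)$.
\end{proof}

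\section{The selected minimizer -- Proof of Theorem~\ref{thm:sel}}\label{sec:sel}

\subsection{Preliminaries}

We work far enough along the sequence $(n,\tau)$. By Proposition~\ref{prop:up}, $\|\mu\|\to R$, so every weak limit point of $\mu$ lies in $\U$. For bounded sequences of measures, weak convergence implies convergence in $\|\cdot\|_*$, by the Arzel\`a--Ascoli theorem. It is thus enough to assume that $\mu$ converges weakly to some $z\in\U$ and to identify $z$. We pass to further subsequences without comment. Proposition~\ref{prop:up} also gives
\begin{equation}\label{eq:m2}
m_2=O(\ell)\quad\text{for all }p,\qquad m_2=o(\ell)\quad\text{for }p<p_2 .
\end{equation}

Define
\[
\rho=\big(\max_jV_j+\ell^2+n^{-2}\big)^{1/2},
\]
and note that $\rho\to0$. Fix a small $r_0>0$ such that the balls $\BB(x_j,r_0)$ are disjoint and $\sigma_ju_*\ge3/4$ on the $j$th of them.

\begin{lemma}\label{lem:exp}
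We have $|\nu|\lesssim\rho$ and $|V-V_*|\lesssim\rho$ on $\TT$. At $x=x_j+\xi$ with $|\xi|\le r_0$, we have $\sigma_ju\ge1/2$ and
\begin{equation}\label{eq:exp}
V-V_*=V_j-\ip{J_j\nu}{\xi}+O(\rho|\xi|^2),\qquad V_*=\tfrac12\xi\T H_j\xi+O(|\xi|^3).
\end{equation}
There is a constant $K_0\ge1$ such that $V\asymp D^2$ on $\{D>K_0\rho\}$.
\end{lemma}

\begin{proof}
Choose a multiple $t\in[\rho,2\rho]$ of $1/n$. The points $x_j\pm te_i$ lie in $X_n$, and $\nabla u_*(x_j)=0$. Hence
\[
0\le1-\sigma_ju(x_j\pm te_i)=V_j\mp t(J_j\nu)_i+O(t^2),
\]
so $|J_j\nu|\lesssim\rho$. Also $|\ip{b_j}\nu|=V_j\le\rho^2$. The spanning condition gives $|\nu|\lesssim\rho$. Since $V-V_*=-\varphi_\nu\sign u$, the bound on $|V-V_*|$, the bound $\sigma_ju\ge1/2$ and the expansions \eqref{eq:exp} follow. Finally $V_*\asymp D^2$, and these estimates give $|V-V_*|\le V_*/2$ on $\{D>K_0\rho\}$ if $K_0$ is large.
\end{proof}

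The next lemma controls the tails of $\mu$. The cancellation in its second estimate is what allows us to include the critical depth $p_2$.

\begin{lemma}\label{lem:tail}
Let $p>2$ and $K_0\rho\le t<r\le r_0$. Then, with $\xi=x-x_j$,
\[
|\mu|(\{D>t\})\lesssim\frac\ell t,\qquad\quad
\Big|\int_{t<|\xi|\le r}\xi\,d|\mu|\Big|\lesssim\frac{\rho\ell}t+\int_{t<|\xi|\le r}|\xi|^2\,d|\mu| .
\]
\end{lemma}

\begin{proof}
The definition of $\ell$ shows, both for $\beta\ge1/2$ and for $\beta<1/2$, that
\begin{equation}\label{eq:ell}
\tau v^{-2\beta}\le\ell/v\qquad(\ell\le v\le1).
\end{equation}
On $\{D>t\}$ we have $f\lesssim\tau D^{-2s}$. By \eqref{eq:shell} and \eqref{eq:ell}, this set has mass $\lesssim\tau\int_t^1v^{-1-2\beta}dv\le\ell/t$.

Let $t<|\xi|\le r$. By Lemma~\ref{lem:exp}, the two numbers $V(x_j\pm\xi)$ are at most $1/2$, are comparable to $|\xi|^2$, and differ by $O(\rho|\xi|+|\xi|^3)$. Since $f=\tau h_p(1-V)$ and $h_p'(1-V)\le2sV^{-s-1}$,
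\[
|\xi|\,|f(x_j+\xi)-f(x_j-\xi)|\lesssim(\rho+|\xi|^2)\,\tau|\xi|^{-2s}\lesssim(\rho+|\xi|^2)f(x_j+\xi).
\]
The grid is symmetric about $x_j$. Pairing $\xi$ with $-\xi$ and using the first estimate gives the second.
\end{proof}

\begin{proposition}\label{prop:scale}
For all $p\ge2$ we have $\rho\asymp\ell+1/n$. If $n\ell\to0$, then $|\mu|(X_n\setminus S)\to0$.
\end{proposition}

\begin{proof}
For $p=2$, Proposition~\ref{prop:up} gives $\max_jV_j\lesssim\ell^2$ and $|\mu|(X_n\setminus S)\le n^2m_2\lesssim(n\ell)^2$.

Let $p>2$ and $Q=\{D\le K_0\rho\}$. By \eqref{eq:id},
\[
\sum_jz_j^\circ V_j+\int_QV_*\,d|\mu|=\int_QV\,d|\mu|+\int_{\TT\setminus Q}(V-V_*)\,d|\mu| .
\]
We have $Vf\le\tau^{1/s}f^{1-1/s}$. So H\"older's inequality, \eqref{eq:count} and \eqref{eq:ell} give
\[
\int_QV\,d|\mu|\le\big(\tau\,\omega_n(Q)\big)^{1/s}\|\mu\|^{1-1/s}\lesssim(\tau\rho^d)^{1/s}\le\rho^2(\ell/\rho)^{1/s}.
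\]
In the integral over $\TT\setminus Q$, use \eqref{eq:exp} on the balls $\BB(x_j,r_0)$. By Lemma~\ref{lem:tail}, its three terms contribute $O(\rho\ell)$, $O(\rho\ell+\rho m_2)$ and $O(\rho m_2)$. The complement of the balls contributes $O(\rho m_2)$. By \eqref{eq:m2} the total is $O(\rho\ell)$, and $\rho\ell\le\rho^2(\ell/\rho)^{1/s}$. We conclude that
\begin{equation}\label{eq:key}
\max_jV_j+\int_QD^2\,d|\mu|\lesssim\rho^2(\ell/\rho)^{1/s}.
\end{equation}
If $\rho\ge K(\ell+1/n)$, then \eqref{eq:key} and the definition of $\rho$ give $1\le CK^{-1/s}+K^{-2}$. This is false for large $K$, so $\rho\asymp\ell+1/n$. If $n\ell\to0$, then $\rho\asymp1/n$, and \eqref{eq:key} and Lemma~\ref{lem:tail} give $|\mu|(X_n\setminus S)\lesssim(n\ell)^{1/s}+n\ell\to0$.
\end{proof}

We shall use the following observation. If $z\in\U$ has positive entries and the gradient at $z$ of a strictly convex function lies in $\range B\T$, then $z$ is the unique minimizer of that function on $\U$.

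\subsection{Proof of Theorem~\ref{thm:sel} part (i)}

By Proposition~\ref{prop:scale}, $z_j^S=|\mu|(\{x_j\})\to z_j$. Also $V(x_j)=V_j\to0$.

Let $p>2$ and $v_j=V_j(N/\tau)^{1/s}$. By \eqref{eq:dens}, $v_j=(1+o(1))(z_j^S)^{-1/s}$. By \eqref{eq:range}, $v\in\range B\T$. Since $Bz^\circ=Bz$,
\[
\sum_jz_j^\circ v_j=\sum_jz_j^Sv_j+\sum_j(z_j-z_j^S)v_j\le C+o(1)\max_jv_j .
\]
So $v$ is bounded. It follows that $z$ has positive entries and that $(z_j^{-1/s})_j\in\range B\T$. As $-1/s=2/p-1$, this vector is a multiple of the gradient of $-\sum_jz_j^{2/p}$. Hence $z=\W_p$.

Let $p=2$. By \eqref{eq:dens}, $z_j^S=(1+o(1))(F/N)e^{-TV_j}$, and the $TV_j$ are bounded. So the $z_j^S$ are comparable to each other, and their limits are positive. Taking logarithms and using \eqref{eq:range}, we get $(1+\log z_j)_j\in\range B\T$. Hence $z=\W_2$.\qed

\subsection{Proof of Theorem~\ref{thm:sel} part (ii)}

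Now $n\ell\to\infty$, so $\rho\asymp\ell$. We may assume that $\nu/\ell\to\hat\nu$ and $V_j/\ell^2\to v_j$. By \eqref{eq:range},
\[
\hat\nu\in\LL,\qquad v\in\range B\T .
\]
By \eqref{eq:exp}, locally uniformly in $\zeta\in\R^d$,
\[
\ell^{-2}V(x_j+\ell\zeta)\to P_j(\zeta):=\varepsilon_j+\tfrac12(\zeta-\zeta_j)\T H_j(\zeta-\zeta_j),
\]
where
\begin{equation}\label{eq:eps}
\zeta_j=H_j^{-1}J_j\hat\nu,\qquad\varepsilon_j=v_j-\tfrac12\hat\nu\T M_j\hat\nu .
\end{equation}
We have $V\ge0$ on the grid, whose mesh in the variable $\zeta$ is $1/(n\ell)\to0$. Therefore $\varepsilon_j\ge0$.

\subsubsection{The shape of the atoms}

\begin{lemma}\label{lem:shape}
Restrict $|\mu|$ to $\BB(x_j,r_0)$ and take its image under $x\mapsto(x-x_j)/\ell$. Along a subsequence, these measures converge weakly to a measure $\pi_j$ of mass $z_j$, which has the following form.
\begin{enumerate}[label=(\roman*)]
\item If $p=2$, then $d\pi_j=\hat Fe^{-P_j}d\zeta$ and $z_j=\hat Fc_je^{-\varepsilon_j}$, where $\hat F>0$ does not depend on $j$.
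\item If $2<p\le p_2$, then $\varepsilon_j>0$, $d\pi_j=P_j^{-s}d\zeta$ and $z_j=c_j\varepsilon_j^{-\beta}$.
\item If $p>p_2$, then $\pi_j=z_j\delta_{\zeta_j}$ and $z_j\varepsilon_j=0$.
\end{enumerate}
In all cases, $\int_{|\zeta|\le K}\zeta\,d\pi_j\to z_j\zeta_j$ as $K\to\infty$.
\end{lemma}

\begin{proof}
The image measure has density $\ell^df(x_j+\ell\zeta)$ with respect to the measure that gives mass $(n\ell)^{-d}$ to each point of $(n\ell)^{-1}\Z^d$. The latter converges vaguely to Lebesgue measure.

Let $p=2$. By Lemma~\ref{lem:basic}(iii), $T\ell^2\to1$ and we may assume that $F\ell^d\to\hat F<\infty$. The densities converge locally uniformly to $\hat Fe^{-P_j}$. By Lemma~\ref{lem:exp} they are bounded by $Ce^{-c|\zeta|^2}$. This gives (i), where $\hat F>0$ because $\sum_jz_j=R>0$.

Let $p>2$. By Lemma~\ref{lem:tail}, the mass outside $\{|\zeta|\le K\}$ is $O(1/K)$ for large $K$. So the measures are tight, and a limit $\pi_j$ of mass $z_j$ exists along a subsequence. On compact subsets of $\{P_j>0\}$, the density is $(1+o(1))\tau\ell^{-2\beta}P_j^{-s}$.

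If $p\le p_2$, then $\tau\ell^{-2\beta}=1$. Since $2s>d$ and $\pi_j$ is finite, $\varepsilon_j$ cannot vanish. Integration gives (ii). If $p>p_2$, then $\tau\ell^{-2\beta}=\tau^{1-2\beta}\to0$. So $\pi_j$ is carried by $\{P_j=0\}$, which gives (iii).

In all cases $\pi_j$ is symmetric about $\zeta_j$, so the last claim holds for balls of radius $K$ centred at $\zeta_j$. Moving the centre to $0$ changes the integral by $O(K\cdot K^{d-1}K^{-2s})=O(K^{-2\beta})$ in case (ii). The change is exponentially small in case (i), and zero for large $K$ in case (iii).
\end{proof}

\subsubsection{The displacement of the atoms}

\begin{lemma}\label{lem:bal}
For every $w\in\LL$,
\[
\sum_jz_j\,w\T M_j\hat\nu=
\begin{cases}
0&\text{if }p<p_2,\\
-\Xi(w)&\text{if }p\ge p_2 .
\end{cases}
\]
\end{lemma}

\begin{proof}
We have $\int\varphi_w\,d\mu=\ip{Bz^\circ}w=0$. On $\BB(x_j,r_0)$, with $\xi=x-x_j$,
\[
\varphi_w\,d\mu=\big(\ip{J_jw}\xi+O(|\xi|^2)\big)\,d|\mu| .
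\]
Fix a large $K$ and a radius $r\le r_0$. Split $0=\ell^{-1}\int\varphi_w\,d\mu$ as $I_1+I_2+I_3$, the three integrals being over $\{D\le K\ell\}$, $\{K\ell<D\le r\}$ and $\{D>r\}$. By Lemma~\ref{lem:shape},
\[
I_1\to\sum_j\Big\langle J_jw,\int_{|\zeta|\le K}\zeta\,d\pi_j\Big\rangle,
\]
and as $K\to\infty$ this limit tends to $\sum_jz_j\ip{J_jw}{\zeta_j}=\sum_jz_j\,w\T M_j\hat\nu$. Next,
\begin{equation}\label{eq:I2}
|I_2|\lesssim\frac1K+\frac1\ell\int_{K\ell<D\le r}D^2\,d|\mu| .
\end{equation}
For $p>2$ this is Lemma~\ref{lem:tail}. For $p=2$ it follows from $\int_{D>K\ell}D\,d|\mu|\le m_2/(K\ell)$ and $m_2\lesssim\ell^2$.

If $p<p_2$, take $r=r_0$. Then $|I_2|+|I_3|\lesssim1/K+m_2/\ell$, and the claim follows from \eqref{eq:m2} on letting $K\to\infty$.

If $p\ge p_2$, then $\ell=\tau$ and $\beta\le1/2$. Since $f\lesssim\tau D^{-2s}$ on $\{D>K\ell\}$, a sum over dyadic shells bounds the last term of \eqref{eq:I2} by $Cr^{2-2\beta}\le Cr$. On $\{D>r\}$ we have $h_p(u)\to h_p(u_*)$ uniformly, so
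\[
I_3=\int_{D>r}\varphi_w\,h_p(u)\,d\omega_n\to\int_{D>r}\varphi_w\,h_p(u_*)\,dx .
\]
Let $K\to\infty$ and then $r\to0$.
\end{proof}

\subsubsection{Identifying the limit}

For $p\le p_2$, Lemma~\ref{lem:shape} shows that $z$ has positive entries and that
\begin{equation}\label{eq:grad}
\partial_j\Phi(z)=-(c_j/z_j)^{1/\beta}=-\varepsilon_j\quad(p>2),\qquad\quad
\partial_j\Phi(z)=1+\log\hat F-\varepsilon_j\quad(p=2).
\end{equation}

Let $p<p_2$. Lemma~\ref{lem:bal} with $w=\hat\nu$ gives $\hat\nu\T M_j\hat\nu=0$ for every $j$. So $\varepsilon=v$ by \eqref{eq:eps}, and $\nabla\Phi(z)\in\range B\T$ by \eqref{eq:grad} and \eqref{eq:range}. As $\Phi$ is strictly convex, this proves (a).

Let $p\ge p_2$. By Lemma~\ref{lem:bal}, the supremum defining $\Psi(z)$ in \eqref{eq:Psi} is attained at $w=-\hat\nu$. Using the same $w$ for another point $z'\in\U$, we get
\begin{equation}\label{eq:sub}
\Psi(z')-\Psi(z)\ge-\frac12\sum_j(z'_j-z_j)\,\hat\nu\T M_j\hat\nu=\sum_j(z_j'-z_j)\,\varepsilon_j .
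\end{equation}
The equality uses \eqref{eq:eps} and the fact that $v$ is orthogonal to $z'-z$. If $p=p_2$, then \eqref{eq:grad} and strict convexity give $\Phi(z')-\Phi(z)>-\sum_j(z'_j-z_j)\varepsilon_j$ for $z'\ne z$. Adding this to \eqref{eq:sub} proves (b). If $p>p_2$, then $z_j\varepsilon_j=0$, so the right side of \eqref{eq:sub} equals $\sum_jz'_j\varepsilon_j\ge0$. This proves (c).\qed

\section{Sharpness of the rates -- Proof of Theorem~\ref{thm:rate} part (ii)}

In this section $y\ne0$ and the finite set $S$ are arbitrary. Put
\[
E=\int_{\{V\le1/2\}}D^2\,d|\mu| .
\]
Fix a smooth function $\phi\asymp D^2$ on $\TT$. The function $u\phi$ vanishes on $S$, and it has bounded $C^2$-norm by Lemma~\ref{lem:basic}(i). So, for every $\mu'$ supported on $S$,
\[
\|\mu-\mu'\|_*\gtrsim\int u\phi\,d\mu=\int|u|\phi\,d|\mu|\gtrsim E .
\]
Under Assumption~\ref{as} we also have $G\gtrsim m_2\ge E$, by \eqref{eq:id}. It therefore suffices to prove the following.

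\begin{proposition}
We have $E\gtrsim\Delta_C(n,\tau)$.
\end{proposition}

\begin{proof}
Let $x_0\in X_n$ minimize $V$, so that it maximizes $f$. Let $1/n\le r\le1$. By Lemma~\ref{lem:basic}(ii), $|\mu|(\{V\le1/2\})\gtrsim1$. At least half of this mass lies in one of the sets $\{D\ge r\}$ and $\{D<r\}$. By \eqref{eq:count}, it follows that
\begin{equation}\label{eq:dich}
E\gtrsim r^2\qquad\text{or}\qquad f(x_0)\gtrsim r^{-d},
\end{equation}
with constants independent of $r$. Again by \eqref{eq:count}, there is a constant $K\ge1$ such that the sets
\[
Z_t=\{x\in X_n:\ t/K<|x-x_0|\le t,\ D(x)>t/K\}
\]
satisfy $\omega_n(Z_t)\gtrsim t^d$ for $K/n\le t\le1/2$. Indeed, $Z_t$ is obtained from $\BB(x_0,t)$ by removing $|S|+1$ balls of radius $t/K$.

\emph{The case $p=2$.} Take $r=\max\{T^{-1/2},1/n\}$. Here $V(x_0)=0$, so $V\le Cr^2\le1/2$ on $Z_{Kr}$ by Lemma~\ref{lem:basic}(i). In the second alternative of \eqref{eq:dich} we have $F\gtrsim r^{-d}$, and so $f\gtrsim r^{-d}e^{-CTr^2}$ on $Z_{Kr}$. In both alternatives, therefore,
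\[
E\gtrsim r^2e^{-CTr^2}\gtrsim T^{-1}e^{-CT/n^2}.
\]
Since $T\asymp\log(1/\tau)$, this is the claim.

\emph{The case $p>2$.} Suppose that $\tau\le r^{2\beta}$. In the second alternative of \eqref{eq:dich}, formula \eqref{eq:dens} gives $V(x_0)\lesssim(\tau r^d)^{1/s}\le r^2$. By Lemma~\ref{lem:basic}(i), there is then a constant $t_0\in(0,1/2]$, independent of $r$, such that $V\le Ct^2\le1/2$ on $Z_t$ for $Kr\le t\le t_0$. Hence $f\gtrsim\tau t^{-2s}$ on $Z_t$, and $Z_t$ contributes at least $c\tau t^{2-2\beta}$ to $E$. For $t_i=Kr(2K)^{i-1}$, $i\ge1$, the sets $Z_{t_i}$ are disjoint. We have shown that
\[
E\gtrsim\min\Big\{r^2,\ \tau\sum_{i\ge1:\ t_i\le t_0}t_i^{2-2\beta}\Big\}
\qquad\text{whenever }1/n\le r\le1\text{ and }\tau\le r^{2\beta}.
\]
It remains to choose $r$.
\begin{itemize}
\item If $\beta>1$, take $r=\max\{1/n,\tau^{1/(2\beta)}\}$. Both entries of the minimum are $\gtrsim\tau r^{2-2\beta}=\Delta_C(n,\tau)$.
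\item If $\beta=1$, take $r=\max\{1/n,\tau^{1/4}\}$. Then $r^2\gtrsim\tau\log(1/\tau)$, and the sum has $\gtrsim\log(1/r)\asymp\log\min\{n,1/\tau\}$ terms, each equal to $1$.
\item If $\beta<1$, take $r=t_0/K$. This gives $E\gtrsim\tau$.\qedhere
\end{itemize}
\end{proof}

\appendix
\section{Appendix}\label{app}

\subsection{Details for Example~\ref{ex:SR}}

Let $\phi_j(x)=\sum_{i=1}^d\sin^2\pi(x^i-x_j^i)$. It has degree one in each variable, takes values in $[0,d]$, and has a single zero, at $x_j$, which is non-degenerate. So $u_*=1-d^{-k}\prod_j\phi_j$ satisfies Assumption~\ref{as}.

Multiply $\prod_{l\ne j}\phi_l$ by $1$ and by $\sin2\pi(x^i-x_j^i)$, $i=1,\dots,d$. The resulting $d+1$ functions have degree at most $k$ in each variable. Their values and gradients vanish at $x_l$ for $l\neq j$, and span $\R^{1+d}$ at $x_j$. Hence the map $w\mapsto(\varphi_w(x_j),\nabla\varphi_w(x_j))_j$ is onto. This is the independence hypothesis of Theorem~\ref{thm:rate}(i).

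\subsection{Details for Example~\ref{ex:curv}}

We have $0<u_\vartheta\le1$, with $u_\vartheta=1$ exactly at $x_1$ and $x_2$. The matrices $H_1$ and $H_2$ are diagonal and positive definite, and $\det H_1/\det H_2=(1+\vartheta)/(1-\vartheta)$. So the hypotheses of Theorem~\ref{thm:sel} hold with $u_*=u_\vartheta$, $z^\circ=(\frac12,\frac12)$ and $n$ even. Here $\LL=\{0\}$, so $\Psi=0$. By the formula for $\nabla\Phi$, the minimizer of $\Phi$ on $\U$ satisfies $z_1/c_1=z_2/c_2$. Thus $z_1/z_2=(\det H_2/\det H_1)^{1/2}$.

\subsection{Details for Example~\ref{ex:design}}

We have $g(0)=g(\pm\frac12)=0$, $g'(0)=4\pi$ and $g'(\pm\frac12)=0$. Also $\nabla\chi(x_j)=0$, because $\chi\ge0$. Therefore
\[
a(x_1)=a(x_2)=e_1,\qquad\partial_1a(x_1)=4\pi e_2,\qquad\partial_1a(x_2)=4\pi e_3,
\]
and the other first derivatives of $a$ vanish on $S$. The hypotheses of Theorem~\ref{thm:sel} hold with $u_*=u_0$. Since $H_1=H_2$, the minimizer of $\Phi$ is $(\frac12,\frac12)$.

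Let $p>p_2$. We have $\LL=\{w:w_1=0\}$ and $w\T M_jw=\kappa w_{j+1}^2$, with the same $\kappa>0$ for $j=1,2$. The map $x\mapsto-x$ fixes $x_1$ and $x_2$, preserves $u_0$, and changes the sign of both $g(x^1)$ and $g(x^1-\frac12)$. So these two functions do not contribute to $\Xi$, and
\[
\Xi(w)=(t_1w_2+t_2w_3)\,I,\qquad I=\int\chi\,h_p(u_0)\,dx .
\]
Here $I>0$ because $u_0>0$, and $I<\infty$ because $\chi=O(D^2)$ and $\beta<1$. With the convention $0/0=0$,
\[
\Psi(z)=\frac{I^2}{2\kappa}\Big(\frac{t_1^2}{z_1}+\frac{t_2^2}{z_2}\Big).
\]
By the Cauchy--Schwarz inequality, the bracket is at least $(t_1+t_2)^2=1$ on $\U$, with equality only at $z=(t_1,t_2)$.

{\small
\begin{thebibliography}{99}

\bibitem{BL}
J.~M. Borwein and A.~S. Lewis.
Partially-finite programming in $L_1$ and the existence of maximum entropy estimates.
\emph{SIAM J. Optim.}, 3(2):248--267, 1993.

\bibitem{CFG}
E.~J. Cand\`es and C.~Fernandez-Granda.
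Super-resolution from noisy data.
\emph{J. Fourier Anal. Appl.}, 19(6):1229--1254, 2013.

\bibitem{chizat}
L.~Chizat.
Convergence rates of gradient methods for convex optimization in the space of measures.
\emph{Open J. Math. Optim.}, 3, 2022.

\bibitem{chou}
H.-H. Chou, J.~Maly, and H.~Rauhut.
More is less: Inducing sparsity via overparameterization.
\emph{Inf. Inference}, 12(3):1437--1460, 2023.

\bibitem{dCG}
Y.~de~Castro and F.~Gamboa.
Exact reconstruction using Beurling minimal extrapolation.
\emph{J. Math. Anal. Appl.}, 395(1):336--354, 2012.

\bibitem{DP}
V.~Duval and G.~Peyr\'e.
Exact support recovery for sparse spikes deconvolution.
\emph{Found. Comput. Math.}, 15(5):1315--1355, 2015.

\bibitem{DPthin}
V.~Duval and G.~Peyr\'e.
Sparse regularization on thin grids I: the Lasso.
\emph{Inverse Problems}, 33(5):055008, 2017.

\bibitem{elfving}
G.~Elfving.
Optimum allocation in linear regression theory.
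\emph{Ann. Math. Statist.}, 23(2):255--262, 1952.

\bibitem{hwang}
C.-R. Hwang.
Laplace's method revisited: Weak convergence of probability measures.
\emph{Ann. Probab.}, 8(6):1177--1182, 1980.

\bibitem{matt}
H.~Matt and D.~St\"oger.
Linear regression with overparameterized linear neural networks: Tight upper and lower bounds for implicit $\ell^1$-regularization.
\emph{arXiv:2506.01143}, 2025.

\bibitem{NI}
S.~Nishiyama and M.~Imaizumi.
Precise dynamics of diagonal linear networks: A unifying analysis by dynamical mean-field theory.
\emph{arXiv:2510.01930}, 2025.

\bibitem{WAH}
J.~S. Wind, V.~Antun, and A.~C. Hansen.
Implicit regularization in AI meets generalized hardness of approximation in optimization -- Sharp results for diagonal linear networks.
\emph{arXiv:2307.07410}, 2023.

\bibitem{woodworth}
B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro.
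Kernel and rich regimes in overparametrized models.
In \emph{Conference on Learning Theory}, pages 3635--3673, 2020.

\end{thebibliography}
}

\end{document}
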